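\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{informal}{Informal Theorem}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{trace}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}

\title{Stationary Points and EM in Gaussian Latent Tree Models:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dagan, Daskalakis and Kandiros proved that the population log-likelihood of a latent Gaussian tree model has no non-trivial stationary point other than the true model. We give a short proof of their theorem. The off-diagonal entries of the inverse covariance matrix of the leaves are negative, and they factor over the paths of the tree, as the covariances do. This gives an explicit direction in which the derivative of the log-likelihood is a positive combination of terms $(a-b)(\log a-\log b)$, and the theorem follows. We also give short proofs of their convergence results for the Expectation-Maximization (EM) algorithm with one latent node, with a sample size that is logarithmic rather than polynomial in the number of leaves.
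\end{abstract}

\section{Introduction}\label{sec:intro}

When some variables of a statistical model are hidden, its log-likelihood is usually not concave, and local optimization may stop at the wrong parameters even with unlimited data. It is therefore useful to know the models in which this cannot happen, and the reason why.

The standard local method is the EM algorithm \cite{DLR}. Let $x$ be observed and $y$ latent, and let $L(\mu)=\E_x\log p_\mu(x)$ be the log-likelihood of a model $\mu$. Here $\E_x$ averages over the data, which may be a sample or the whole population. One update $\mu\mapsto\mu^+$ has two parts.
\begin{itemize}
\item {\bf (E-step)} Complete the data by drawing $y$ from $p_\mu(y\mid x)$. Call the resulting joint law $\nu$.
\item {\bf (M-step)} Let $\mu^+$ maximize $Q(\mu')=\E_\nu\log p_{\mu'}(x,y)$ over all models $\mu'$.
\end{itemize}
Jensen's inequality gives
\begin{equation}\label{eq:jensen}
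L(\mu')-L(\mu)\ \ge\ Q(\mu')-Q(\mu)\qquad\text{for every }\mu',
\end{equation}
so an update never decreases $L$. The general theory \cite{Wu} gives conditions under which the limit points of EM are stationary points of $L$. Convergence to the truth has to be established model by model, as was done for balanced mixtures of two Gaussians in \cite{XHM,DTZ}.

Dagan, Daskalakis and Kandiros \cite{DKD} treated Gaussian graphical models on a tree in which only the leaves are observed; see \cite{Zw} for background on these models. Their results are global, in contrast to the later analysis of binary latent trees near the true parameter in \cite{CLR}. Their proof for general trees, the only one we know of, has several stages. It marginalizes twice around each latent node and solves a $3\times3$ linear system for each edge, arriving at a system of quadratic equations for each node. It shows that this system has one positive solution, using the degree-two case of the Jacobian Conjecture and a case analysis of the Jacobian. It ends with an induction over the tree. This leads to the following question.

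\medskip\noindent{\em {\bf Main Question:} At a model that differs from the true one, can we simply write down a direction in which the population log-likelihood increases?}

\medskip We can, and this gives a short proof of the main theorem of \cite{DKD}. As in that paper, the variables are scalar and centered, the true edge correlations lie in $(0,1)$, and latent nodes have degree at least three. The formal statement is Theorem~\ref{thm:main}.

\begin{informal}[\cite{DKD}]\label{inf:main}
On any tree, a stationary point of the population log-likelihood, or a fixpoint of the population EM, whose edge correlations lie in $(0,1)$ has the true edge correlations.
\end{informal}

\noindent The proof consists of one Schur complement and one directional derivative. It appears in Section~\ref{sec:trees}, which does not depend on Section~\ref{sec:one}. We also reprove the second result of \cite{DKD}, where the sample size was polynomial in $n$. The formal statements are Theorems~\ref{thm:one} and~\ref{thm:finite}.

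\begin{informal}\label{inf:one}
With one latent node and $n$ leaves, the population EM converges to the true model from every non-trivial initialization. For accuracy $\epsilon$ in every parameter, $O(\log n/\epsilon^2)$ samples and $O(n^2\log(n/\epsilon))$ iterations suffice.
\end{informal}

\paragraph{Proof Ideas.}
Let $\Sigma$ and $\Sigma^*$ be the current and the true covariance matrices of the leaves, and let $K=\Sigma^{-1}$. Given the leaves, the latent variables again form a Gaussian tree model. It follows that $-K_{ij}$ is a product of positive weights along the path from $i$ to $j$, and that these weights can be perturbed freely. At a stationary point the leaf variances are correct. Multiplying the weight of each edge $e$ by $(\rho_e^*/\rho_e)^s$, where $\rho_e^*$ and $\rho_e$ are its true and current correlations, then gives
\[
\frac{dL}{ds}\Big|_{s=0}=\sum_{i<j}|K_{ij}|\,(\Sigma^*_{ij}-\Sigma_{ij})(\log\Sigma^*_{ij}-\log\Sigma_{ij}),
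\]
which is positive unless $\Sigma=\Sigma^*$.

Both ingredients have precedents. For the related Brownian motion tree models, Sturmfels, Uhler and Zwiernik \cite{SUZ} found a monomial parametrization of the inverse covariance matrix and used it to study the likelihood equations. Boege et al.\ \cite{BCEMR} wrote it in terms of paths. Pairing a difference with a difference of logarithms is the classical way to prove uniqueness in Birch's theorem on log-linear models \cite{Birch}. What we add is that, since $\Sigma$ and $K$ factor over the same paths, this pairing is a derivative of the likelihood.

For Informal Theorem~\ref{inf:one} we keep the plan of \cite{DKD}: the iterates avoid the boundary, and away from the boundary they make progress. The logarithmic pairing replaces their singular value estimates. An exact formula for the update of $\rho_i^2/(1-\rho_i^2)$ replaces their second-order expansions at the boundary fixpoints.

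\section{Trees with a single latent node}\label{sec:one}

We begin with the star, where the logarithmic pairing appears in its simplest form. The lemmas of this section apply both to the population and to a sample.

\subsection{The model}

There is one latent variable $y$ and there are $n\ge3$ leaves $x_1,\dots,x_n$. These are jointly Gaussian and centered, and the leaves are independent given $y$. The parameters are the standard deviations $\sigma_y,\sigma_1,\dots,\sigma_n>0$ and the correlations $\rho_i\in(0,1)$ between $x_i$ and $y$. True parameters carry a star. The correlation matrix $\Sigma(\rho)$ of the leaves has off-diagonal entries $\rho_i\rho_j$, and $\sigma_y$ does not affect their law. Put
\[
b_i=\frac{\rho_i}{1-\rho_i^2},\qquad q_i=\rho_ib_i,\qquad \tau=1+\sum_iq_i,\qquad \lambda=\frac b\tau .
\]
Then $b_i^2=q_i(1+q_i)$ and $\Sigma(\rho)\lambda=\rho$. When $\sigma_y=1$, the law of $y$ given $x$ is $N(\sum_i\lambda_ix_i/\sigma_i,\,1/\tau)$.

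\subsection{The EM update}

The data enter only through $\hat\sigma_i^2=\E_x[x_i^2]$ and $S_{ij}=\E_x[x_ix_j]/(\hat\sigma_i\hat\sigma_j)$. For the population, $\hat\sigma_i=\sigma^*_i$ and $S=\Sigma(\rho^*)$. Let $\rho^t,\sigma^t$ be the iterates of EM. When we discuss one step we write $\rho=\rho^t$ and $\rho^+=\rho^{t+1}$. The following is the usual update of factor analysis \cite{RT}.

\begin{lemma}\label{lem:update}
Suppose $S$ has positive entries. For $t\ge1$ we have $\sigma_i^t=\hat\sigma_i$, the matrix $S-\rho\rho^\top$ is positive semidefinite, and
\begin{equation}\label{eq:update}
\rho^+=\frac{Sb}{\sqrt{\tau+b^\top Sb}}\ \in(0,1)^n.
\end{equation}
For $t=0$, \eqref{eq:update} holds with $b_i\hat\sigma_i/\sigma^0_i$ in place of $b_i$ and with $\tau$ unchanged.
\end{lemma}
\begin{proof}
EM commutes with rescaling the variables, so take $\hat\sigma_i=\sigma_y=1$. The M-step fits the variance of $y$ and regresses each $x_i$ on $y$. It therefore reproduces $\E_\nu[y^2]$, $\E_\nu[x_iy]$ and $\E_\nu[x_i^2]=1$. Under $\nu$ we have $\tau y=\sum_ib_ix_i/\sigma_i+\sqrt\tau\,\xi$, with $\xi\sim N(0,1)$ independent of $x$. This gives \eqref{eq:update} and its variant for $t=0$. Finally, $S-\rho^+(\rho^+)^\top$ is the second moment matrix of the residuals of the regressions.
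\end{proof}

We keep the normalization $\hat\sigma_i=\sigma_y=1$. From $t=1$ on, $L$ is then a function of $\rho$ alone. Define
\[
g(\rho)=(S-\Sigma(\rho))\lambda=S\lambda-\rho .
\]
The next inequality is derived in \cite{DKD} from estimates on KL divergences. Here is a direct proof.

\begin{lemma}\label{lem:progress}
Suppose $S$ has positive entries. For $t\ge1$ we have $L(\rho^+)-L(\rho)\ge\frac12\|g(\rho)\|_\infty^2$.
\end{lemma}
\begin{proof}
Fix $i$ and write the current density as $p(x_i)\,p(y\mid x_i)\prod_{j\ne i}p(x_j\mid y)$, where $y\mid x_i\sim N(\rho_ix_i,1-\rho_i^2)$. Change only the slope in this conditional law, from $\rho_i$ to its least squares value $\E_\nu[x_iy]=\rho_i+g_i>0$. This raises $Q$ by $g_i^2/(2(1-\rho_i^2))$. The M-step gains at least as much, and \eqref{eq:jensen} applies.
\end{proof}

\subsection{Convergence over the population}

\begin{theorem}[{\cite[Theorem 1]{DKD}}]\label{thm:one}
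If $\rho^*,\rho^0\in(0,1)^n$, then the population EM satisfies $\rho^t\to\rho^*$, and $\sigma_i^t=\sigma_i^*$ for all $i$ and all $t\ge1$.
\end{theorem}

We use two lemmas, proved in the next two subsections. The first excludes spurious fixpoints in the interior.

\begin{lemma}\label{lem:interior}
For every $c>0$ there is $C=C(c)$ such that for all $\rho,r\in[c,1-c]^n$, with $\lambda$ computed from $\rho$,
\[
\|r-\rho\|_\infty\le C\,\|(\Sigma(r)-\Sigma(\rho))\lambda\|_\infty .
\]
\end{lemma}

The second keeps the iterates in the interior, under the following condition.

\begin{definition}
A run of EM is \emph{$\kappa$-regular}, for $\kappa>0$, if $\rho^0_i\in[\kappa,1-\kappa]$ and $\hat\sigma_i/\sigma_i^0\in[\kappa,1/\kappa]$ for all $i$, and
\[
S_{jk}\ge\kappa,\qquad S_{jk}-S_{ij}S_{ik}\ge\kappa\qquad\text{for all $i$ and all $j,k\ne i$, including $j=k$.}
\]
\end{definition}

\begin{lemma}\label{lem:boundary}
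There is $c=c(\kappa)>0$ such that every $\kappa$-regular run has $\rho^t\in[c,1-c]^n$ for all $t\ge1$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
For distinct $i,j,k$ we have $S_{jk}-S_{ij}S_{ik}=\rho_j^*\rho_k^*(1-(\rho_i^*)^2)>0$, so the run is $\kappa$-regular for some $\kappa$. By Lemma~\ref{lem:boundary} it stays in a compact box, which we may take to contain $\rho^*$. As $L$ is bounded on the box, Lemma~\ref{lem:progress} gives $g(\rho^t)\to0$. Lemma~\ref{lem:interior} with $r=\rho^*$ gives $\rho^t\to\rho^*$. The claim about $\sigma_i^t$ is part of Lemma~\ref{lem:update}.
\end{proof}

\subsection{No spurious fixpoints in the interior}

\begin{proof}[Proof of Lemma~\ref{lem:interior}]
Implicit constants depend only on $c$. In particular $\lambda_i=\Theta(1/n)$. Put $d=(\Sigma(r)-\Sigma(\rho))\lambda$ and $h_i=\log(r_i/\rho_i)$. Then
\[
\sum_i\lambda_ih_id_i=\sum_{i<j}\lambda_i\lambda_j\,(r_ir_j-\rho_i\rho_j)\log\frac{r_ir_j}{\rho_i\rho_j}
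\ \ge\ c^2\sum_{i<j}\lambda_i\lambda_j(h_i+h_j)^2 ,
\]
by the mean value theorem for the exponential. The left side is $O(\|h\|_1\|d\|_\infty/n)$, and
\[
\sum_{i<j}(h_i+h_j)^2=(n-2)\|h\|_2^2+\Big(\sum_ih_i\Big)^2\ge\frac{\|h\|_1^2}{3}.
\]
Hence $\|r-\rho\|_1\le\|h\|_1=O(n\|d\|_\infty)$. Now write
\[
d_i=(r_i-\rho_i)\sum_{j\ne i}r_j\lambda_j+\rho_i\sum_{j\ne i}(r_j-\rho_j)\lambda_j .
\]
The first sum is $\Theta(1)$ and the second is $O(\|d\|_\infty)$, so $|r_i-\rho_i|=O(\|d\|_\infty)$.
\end{proof}

\subsection{The iterates stay away from the boundary}

\begin{proof}[Proof of Lemma~\ref{lem:boundary}]
Implicit constants depend only on $\kappa$.

\emph{Lower bound.} In the first step the rescaled $b_i$ are $\Theta(1)$ and $\tau=O(n)$, so \eqref{eq:update} gives $\rho_i^1=\Omega(1)$. For $t\ge1$ put $U=\sum_i\rho_i$ and $B=\sum_ib_i\ge U$. We have $\tau+b^\top Sb\le(1+B)^2$, while $(Sb)_i\ge\kappa B$ and $\sum_i(Sb)_i\ge(1+\kappa)B$. Therefore
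\[
U^+\ge\frac{(1+\kappa)U}{1+U}\ge\min(U,\kappa),\qquad \rho_i^+\ge\frac{\kappa U}{1+U}.
\]
So $U$, and with it every $\rho_i$, remains $\Omega(1)$.

\emph{Upper bound.} Fix $i$. We show that $q_i=\rho_i^2/(1-\rho_i^2)$ remains $O(1)$. With all sums over $j,k\ne i$, put
\[
p=\sum_jq_j,\qquad w=\sum_jS_{ij}b_j,\qquad v=\sum_{j,k}(S_{jk}-S_{ij}S_{ik})b_jb_k\ \ge\ \kappa w^2 .
\]
Then $(Sb)_i=b_i+w$ and $b^\top Sb=(b_i+w)^2+v$. By \eqref{eq:update} and Cauchy--Schwarz,
\begin{equation}\label{eq:q}
q_i^+=\frac{(b_i+w)^2}{\tau+v}\ \le\ \frac{b_i^2}{\tau}+\frac{w^2}{v}\ \le\ \frac{b_i^2}{\tau}+\frac1\kappa .
\end{equation}
Applied with the rescaled $b$, this gives $q_i^1=O(1)$. For $t\ge1$ it gives $q_i^+\le q_i+1/\kappa$, because $b_i^2=q_i(1+q_i)\le q_i\tau$. It now suffices to show that $q_i^+\le q_i$ whenever $t\ge1$ and $\zeta=\sqrt{1-\rho_i^2}$ is below a threshold that depends only on $\kappa$. Since $\tau=1+q_i+p$, the equality in \eqref{eq:q} shows that $q_i^+\le q_i$ is equivalent to
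\begin{equation}\label{eq:repel}
\frac{2w}{\rho_i}+\frac{w^2}{q_i}\ \le\ p+v .
\end{equation}
Let $j\ne i$. As $S-\rho\rho^\top$ is positive semidefinite, $|S_{ij}-\rho_i\rho_j|\le\zeta$, and so $S_{ij}=\rho_j+O(\zeta)$. As $S_{ij}\ge\kappa$ and $1-S_{ij}^2\ge\kappa$, we get $b_j=\Theta(1)$ for small $\zeta$. Thus $w=p+O(n\zeta)=O(n)$, and the left side of \eqref{eq:repel} is $2p+O(n^2\zeta)$. The terms of $v$ with $j=k$ add up to $p+O(n\zeta)$, since $(1-\rho_j^2)b_j^2=q_j$. Each of its other $(n-1)(n-2)$ terms is $\Omega(1)$. So the right side of \eqref{eq:repel} exceeds the left by $\Omega(n^2)-O(n^2\zeta)$, which is positive for small $\zeta$.
\end{proof}

\subsection{Finitely many samples and iterations}

The same lemmas give rates. The proof is in Appendix~\ref{app:finite}.

\begin{theorem}\label{thm:finite}
For every $\alpha>0$ there is $C=C(\alpha)$ with the following property. Suppose that $\rho^0_i,\rho^*_i\in[\alpha,1-\alpha]$ and $\sigma_i^0,\sigma_i^*\in[\alpha,1/\alpha]$ for all $i$. Let $\epsilon,\delta\in(0,1)$, and run EM on $m\ge C\log(n/\delta)/\epsilon^2$ independent samples. Then, with probability at least $1-\delta$,
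\[
|\rho_i^t-\rho_i^*|\le\epsilon\quad\text{and}\quad|\sigma_i^t-\sigma_i^*|\le\epsilon\qquad\text{for all $i$ and all } t\ge Cn^2\log(n/\epsilon).
\]
\end{theorem}

The corresponding statement \cite[Theorem 2]{DKD} displays no constant in front of $\log(1/\delta)$ and no hypothesis on the variances. Its proof takes the true and initial variances to be $1$ and uses $\mathrm{poly}(n)\log(1/\delta)/\epsilon^2$ samples. That is the bound which Theorem~\ref{thm:finite} improves.

\section{General trees}\label{sec:trees}

We now prove the main theorem. In this section $L$ is the population log-likelihood.

\subsection{The model}

Let $T=(V,E)$ be a tree, and let $P(u,v)$ be the set of edges on the path from $u$ to $v$. The family $\cP_T$ consists of the centered Gaussian laws of $(z_u)_{u\in V}$ with
\begin{equation}\label{eq:cov}
\Cov(z_u,z_v)=\sigma_u\sigma_v\prod_{e\in P(u,v)}\rho_e,\qquad \sigma_u>0,\quad\rho_e\in(0,1).
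\end{equation}
Equivalently, the inverse covariance matrix $J$ is positive definite and satisfies, for $u\ne v$,
\begin{equation}\label{eq:pattern}
J_{uv}<0\ \text{ if }uv\in E,\qquad J_{uv}=0\ \text{ otherwise.}
\end{equation}
These are the two standard descriptions of a Gaussian that is Markov on $T$ and has positive edge correlations \cite{Lau,Zw}. The signs correspond because the density of such a Gaussian is $\prod_up(z_u)\prod_{uv\in E}\frac{p(z_u,z_v)}{p(z_u)p(z_v)}$, which gives $J_{uv}=-\rho_{uv}/(\sigma_u\sigma_v(1-\rho_{uv}^2))$ on edges. The parameters $(\sigma,\rho)$ and $J$ are smooth functions of each other, so they define the same stationary points.

We assume that $T$ has at least one internal node. The variables $x$ at the leaves $1,\dots,n$ are observed, and the variables $y$ at the internal nodes are latent. For $\mu\in\cP_T$, let $\Sigma$ be the covariance matrix of the leaves and let $K=\Sigma^{-1}$. If the true model $\mu^*\in\cP_T$ has leaf covariance $\Sigma^*$, then $L=\frac12(\log\det K-\tr(K\Sigma^*))+\text{const}$. Hence, along any smooth curve of models,
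\begin{equation}\label{eq:score}
\frac{dL}{ds}=\frac12\sum_{i,j}(\Sigma_{ij}-\Sigma_{ij}^*)\,\frac{dK_{ij}}{ds}.
\end{equation}
By \eqref{eq:cov}, $L$ does not depend on the latent variances. It depends on the two correlations at a latent node of degree two only through their product. So the former cannot be identified, and identifying $\rho^*$ requires latent degrees of at least three, as assumed in \cite{DKD}.

\subsection{From EM to the likelihood}

As in \cite{DKD}, a vector $\rho$ is a \emph{fixpoint of EM} if an update started from edge correlations $\rho$ always returns edge correlations $\rho$. The following standard fact reduces fixpoints to stationary points.

\begin{lemma}\label{lem:fix}
If $\mu\in\cP_T$ and $L(\mu^+)=L(\mu)$, then $\mu$ is a stationary point of $L$. In particular, this holds if $\mu$ has the true leaf variances and its edge correlations are a fixpoint of EM.
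\end{lemma}
\begin{proof}
By \eqref{eq:jensen}, $Q(\mu^+)\le Q(\mu)$. So $\mu$ also maximizes $Q$, and $\nabla Q(\mu)=0$. By \eqref{eq:jensen} again, $\mu$ minimizes $L-Q$, so $\nabla L(\mu)=\nabla Q(\mu)=0$.

For the second claim, note that the variance of a leaf $x_i$ can be chosen freely while the law of the other nodes given $x_i$ is held fixed, since this changes only $J_{ii}$. Hence the maximizer $\mu^+$ has the true leaf variances. By \eqref{eq:cov}, $\mu^+$ and $\mu$ then have the same law on the leaves.
\end{proof}

\subsection{Uniqueness of the stationary point}

\begin{theorem}[{\cite[Theorem 3]{DKD}}]\label{thm:main}
Let every internal node of $T$ have degree at least three, and let $\mu^*\in\cP_T$. If $\mu\in\cP_T$ is a stationary point of $L$, then $\rho_e=\rho_e^*$ for every edge $e$ and $\sigma_i=\sigma^*_i$ for every leaf $i$. Consequently, every fixpoint of the population EM in $(0,1)^E$ equals $\rho^*$.
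\end{theorem}

For $h\in\R^E$ write $h(u,v)=\sum_{e\in P(u,v)}h_e$. We need one lemma, which says how $K$ can move within the model.

\begin{lemma}\label{lem:curve}
Let $\mu\in\cP_T$. Then $K_{ij}<0$ for all $i\ne j$. Moreover, for any $a\in\R^n$ and $h\in\R^E$ there is a smooth curve in $\cP_T$, defined for small $|s|$ and equal to $\mu$ at $s=0$, along which
\[
K_{ii}(s)=K_{ii}+sa_i,\qquad K_{ij}(s)=K_{ij}\exp\big(s\,h(i,j)\big)\quad(i\ne j).
\]
\end{lemma}
\begin{proof}
Let $T_0$ be the subtree of internal nodes, and let $i'$ be the neighbor of the leaf $i$. Split $J$ into blocks according to $(x,y)$. The block $J_{xx}$ is diagonal, and the only nonzero entry in row $i$ of $J_{xy}$ is $J_{ii'}<0$. The block $J_{yy}$ is positive definite and satisfies \eqref{eq:pattern} on $T_0$. So $G=J_{yy}^{-1}$ has the form \eqref{eq:cov} on $T_0$, with some edge correlations $\gamma_e\in(0,1)$. The Schur complement formula $K=J_{xx}-J_{xy}GJ_{yx}$ gives, for $i\ne j$,
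\begin{equation}\label{eq:K}
-K_{ij}=J_{ii'}\,J_{jj'}\sqrt{G_{i'i'}G_{j'j'}}\prod_{e\in P(i',j')}\gamma_e\ >\ 0 .
\end{equation}
Multiply each $J_{ii'}=J_{i'i}$ by $\exp(sh_{ii'})$ and each $\gamma_e$ by $\exp(sh_e)$, keep the diagonal of $G$, and set $J_{yy}(s)=G(s)^{-1}$. By \eqref{eq:K}, this multiplies $K_{ij}$ by $\exp(s\,h(i,j))$. To obtain the required diagonal, set $J_{ii}(s)=K_{ii}+sa_i+J_{ii'}(s)^2G_{i'i'}$. For small $|s|$ the $\gamma_e(s)$ remain in $(0,1)$, so $J_{yy}(s)$ satisfies \eqref{eq:pattern} on $T_0$, and $J(s)$ satisfies it on $T$. As $J(0)=J$, the matrix $J(s)$ is also positive definite for small $|s|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $\mu$ is stationary, \eqref{eq:score} vanishes at $s=0$ for every curve of Lemma~\ref{lem:curve}. Taking $h=0$ and $a$ arbitrary gives $\Sigma_{ii}=\Sigma_{ii}^*$, that is, $\sigma_i=\sigma_i^*$ for every leaf.

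Next take $a=0$ and $h_e=\log(\rho_e^*/\rho_e)$. As the leaf variances agree, \eqref{eq:cov} gives $h(i,j)=\log\Sigma^*_{ij}-\log\Sigma_{ij}$. So \eqref{eq:score} reads
\[
0=\sum_{i<j}(-K_{ij})\,(\Sigma_{ij}^*-\Sigma_{ij})\,(\log\Sigma_{ij}^*-\log\Sigma_{ij}).
\]
Each term is nonnegative, and it is zero only if $\Sigma_{ij}=\Sigma^*_{ij}$. Therefore $\Sigma=\Sigma^*$, and $h(i,j)=0$ for all leaves $i,j$.

It remains to recover the edges from the paths, in the usual way for tree metrics \cite{Bun}. This is the only use of the degree assumption. Given an edge $uv$, choose leaves $i,j$ on the side of $u$ whose connecting path passes through $u$, with $i=j=u$ if $u$ is a leaf. Choose $k,l$ in the same way for $v$. Then
\[
2h_{uv}=h(i,k)+h(j,l)-h(i,j)-h(k,l)=0,
\]
so $\rho_{uv}=\rho_{uv}^*$. The statement about fixpoints follows from Lemma~\ref{lem:fix}.
\end{proof}

\appendix
\section{Proof of Theorem~\ref{thm:finite}}\label{app:finite}

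We use the notation of Section~\ref{sec:one}. Here $L$ is the sample log-likelihood, and implicit constants depend only on $\alpha$. Let $\eta=c_0\epsilon$, where $c_0=c_0(\alpha)>0$ is small.

\paragraph{The sample.}
A product of two standard Gaussians is sub-exponential. By Bernstein's inequality \cite[Section 2.8]{Ver}, the average of $m$ independent copies is within $u\in(0,1)$ of its mean, except with probability $2\exp(-\Omega(mu^2))$. A union bound shows that, for $C$ large, with probability at least $1-\delta$,
\[
|\hat\sigma_i/\sigma_i^*-1|\le\eta\quad\text{and}\quad|S_{ij}-\rho_i^*\rho_j^*|\le\eta\qquad\text{for all }i\ne j.
\]
Assume this event. For small $c_0$ the run is then $(\alpha^3/2)$-regular. Lemma~\ref{lem:update} gives $|\sigma_i^t-\sigma^*_i|\le\eta/\alpha\le\epsilon$ for $t\ge1$. By Lemma~\ref{lem:boundary}, the iterates and $\rho^*$ lie in a box $[c,1-c]^n$ with $c=c(\alpha)$. On this box $b_i=\Theta(1)$ and $\tau=\Theta(n)$.

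\paragraph{A limit point is close to the truth.}
Let $\hat\rho$ be a limit point of the iterates, and let $\hat\lambda$ be its vector $\lambda$. By Lemma~\ref{lem:progress}, $L(\rho^t)$ increases to $L(\hat\rho)$, and $g(\hat\rho)=0$. Hence $(\Sigma(\rho^*)-\Sigma(\hat\rho))\hat\lambda=(\Sigma(\rho^*)-S)\hat\lambda$, whose entries are $O(\eta)$. By Lemma~\ref{lem:interior},
\begin{equation}\label{eq:close}
\|\hat\rho-\rho^*\|_\infty=O(\eta).
\end{equation}

\paragraph{The iterates approach it geometrically.}
The matrix $R=S-\Sigma(\hat\rho)$ has entries $O(\eta)$ by \eqref{eq:close}, and $R\hat\lambda=0$. So for $\rho$ in the box,
\[
(\Sigma(\hat\rho)-\Sigma(\rho))\lambda=g(\rho)-R(\lambda-\hat\lambda).
\]
From $\lambda=b/\tau$ we get $\|\lambda-\hat\lambda\|_1=O(\|\rho-\hat\rho\|_\infty)$, so the last term has entries $O(\eta\|\rho-\hat\rho\|_\infty)$. Apply Lemma~\ref{lem:interior} with $r=\hat\rho$. For small $c_0$ the last term can be absorbed, and we obtain
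\begin{equation}\label{eq:error}
\|\rho-\hat\rho\|_\infty=O(\|g(\rho)\|_\infty).
\end{equation}

At $\hat\rho$, the equation $g=0$ says that $Sb=\tau\hat\rho$, so $\tau+b^\top Sb=\tau^2$ and \eqref{eq:update} fixes $\hat\rho$. The first part of Lemma~\ref{lem:fix} uses only \eqref{eq:jensen}, so it applies to the sample and gives $\nabla L(\hat\rho)=0$. The formulas for the determinant and inverse of a rank-one update give
\[
-2L(\rho)=\sum_i\Big(\log(1-\rho_i^2)+\frac1{1-\rho_i^2}\Big)+\log\tau-\frac{b^\top Sb}{\tau}+\text{const}.
\]
On the box, $b^\top Sb$ is $O(n^2)$ and its first and second partial derivatives are $O(n)$, while those of $\tau$ are $O(1)$. So all second partial derivatives of $L$ are $O(1)$. Put $\Delta_t=L(\hat\rho)-L(\rho^t)\ge0$. Taylor's theorem at $\hat\rho$ gives the first of the following bounds, and \eqref{eq:error} with Lemma~\ref{lem:progress} gives the second:
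\[
\Delta_t=O\big(n^2\|\rho^t-\hat\rho\|_\infty^2\big),\qquad \|\rho^t-\hat\rho\|_\infty^2=O(\Delta_t-\Delta_{t+1})\qquad(t\ge1).
\]
Thus $\Delta_1=O(n^2)$ and $\Delta_{t+1}\le(1-\Omega(n^{-2}))\Delta_t$, and therefore
\[
\|\rho^t-\hat\rho\|_\infty^2=O(\Delta_t)\le O(n^2)\exp\big(-\Omega(t/n^2)\big).
\]
For $t\ge Cn^2\log(n/\epsilon)$ with $C$ large, this gives $\|\rho^t-\hat\rho\|_\infty\le\epsilon/2$. For small $c_0$, \eqref{eq:close} gives $\|\hat\rho-\rho^*\|_\infty\le\epsilon/2$, which completes the proof. \qed

\end{document}
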